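# A Short Proof of the Limit Theorems for Kernel-Type Estimators of the Zenga Index with Tail Index in (1/2, 1)

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the expansion stated by Tami, Rassoul and Ould Rouis (2019) for kernel-type estimators of the Zenga index. The setting is theirs: i.i.d. observations with tail index $\gamma\in(1/2,1)$, a second-order condition with rate function $A$, and an intermediate number $k$ of upper order statistics. An algebraic identity reduces the Zenga index to the mean, and conditioning on one order statistic reduces the mean to the classical central limit theorem. No empirical process approximation is used. The published expansion needs two corrections: one sign must be reversed, and the remainder is $o_{\mathbb P}(1+\sqrt k|A(n/k)|)$. We also derive the asymptotic normality of the reduced-bias estimator, with a corrected variance, when $\sqrt kA(n/k)$ is bounded and the second-order parameter is negative and consistently estimated.

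**Keywords:** Zenga index, heavy-tailed distribution, kernel-type estimator, Rényi representation, reduced bias

## 1 Introduction and motivation

The index of Zenga (2007) [22] measures inequality by comparing the mean income of the poorer part of a population with that of the remaining part. Capital incomes often follow heavy-tailed distributions, for which the usual normal approximation of the empirical index is not available. For this situation, Greselin and Pasquazzi (2011) [10] and Greselin et al. (2014) [12] introduced an asymptotically normal estimator based on extreme quantiles. Tami et al. (2019) [20] extended it to general kernels and proposed a bias correction.

The proof in [20] works with the weighted Brownian bridge approximation of Csörgő et al. (1986) [5]. It takes the expansion of the tail expectation from Necir et al. (2010) [15] and Rassoul (2013) [17], the bounds on two nonlinear remainders from [12], and the least-squares expansions from Deme et al. (2013) [8]. The variance calculation is omitted. We know of no other proof of these kernel results.

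The present proof uses none of those results. It rests on two observations.

- The error in the index is asymptotically a constant multiple of the error in the estimated mean. This follows from one identity and the variance of the binomial distribution.
- The error in the mean comes from the observations below the threshold, the threshold itself, and the log-spacings above it. These contributions are asymptotically independent, and each obeys an ordinary central limit theorem.

Both observations have antecedents. Beare and Kaji (2026) [1] show that, under infinite variance, the sample mean governs the limits of the empirical Lorenz curve and Gini coefficient. The estimator of the mean that arises here is a kernel version of that of Peng (2001) [16]. Conditioning a trimmed sum on its boundary is a device of Stigler (1973) [19], used for heavy tails by Müller (2018) [14]. The exponential representation of log-spacings goes back to Rényi (1953) [18] and was applied to kernel statistics by Beirlant et al. (2002) [3]. We prove everything that we need, apart from classical limit theorems and the three textbook facts stated in Section 5.

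Section 2 defines the index and its estimators, and Section 3 states the results. Section 4 explains why the published statements have to be corrected. The proofs are in Section 5.

Throughout, $\overset{\mathbb P}{\to}$ and $\overset{d}{\to}$ denote convergence in probability and in distribution, and $\mathcal N(m,\sigma^2)$ is the normal law. We write $x\wedge y$ and $x\vee y$ for the minimum and maximum. Integrals without limits are over $(0,1)$.

## 2 Zenga curve and index: Definitions

Let $X\ge0$ have a finite mean $\mu$ and a continuous cdf $F$, strictly increasing on its support, with quantile function $\mathbb Q$. Put
$$L(t)=\int_0^t\mathbb Q(s)\,ds,\qquad T(t)=\int_t^1\mathbb Q(s)\,ds=\mu-L(t).$$
The lower and upper Tail-Values-at-Risk are $TVaR_F^*(t)=L(t)/t$ and $TVaR_F(t)=T(t)/(1-t)$. The Zenga curve is $1-TVaR_F^*/TVaR_F$, and its integral is the Zenga index
$$Z_F=1-\int\frac{(1-t)L(t)}{t\,T(t)}\,dt.\tag{1}$$
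The results involve the function
$$v(s)=\int_0^s\frac{TVaR_F^*(t)}{(1-t)TVaR_F^2(t)}\,dt=\int_0^s\frac{(1-t)L(t)}{t\,T(t)^2}\,dt.\tag{2}$$

### 2.1 Empirical estimator of the Zenga index

Let $X_1,\dots,X_n$ be independent copies of $X$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$, empirical cdf $F_n$ and empirical quantile function $\mathbb Q_n$. Substituting $\mathbb Q_n$ in (1) gives the empirical estimator. Greselin et al. (2010) [11] developed its asymptotic theory when $X$ has a moment of order greater than two.

### 2.2 Kernel-type estimators

From now on, $1-F$ is regularly varying with index $-1/\gamma$, where $\gamma\in(1/2,1)$, so the second moment is infinite. Let $\mathbb U(z)=\mathbb Q(1-1/z)$. The second-order condition requires a number $\rho\le0$ and a function $A(t)\to0$, eventually of constant sign, such that
$$\lim_{t\to\infty}\frac{\log\mathbb U(tx)-\log\mathbb U(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0.\tag{3}$$
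For $\rho=0$ the right-hand side means $\log x$.

The kernel estimator of Csörgő et al. (1985) [6] is
$$\widehat\gamma^K_{n,k}=\frac1k\sum_{i=1}^kK\Big(\frac i{k+1}\Big)Y_i,\qquad Y_i=i\log\frac{X_{n-i+1,n}}{X_{n-i,n}}.\tag{4}$$
The choice $K=\underline K:=1_{(0,1)}$ gives the estimator of Hill (1975) [13]. As for Peng's estimator (see Brahimi et al. (2012) [4]), we join the empirical quantiles to those of Weissman (1978) [21]:
$$\widetilde{\mathbb Q}(s)=\begin{cases}\mathbb Q_n(s),&0<s\le1-k/n,\\ X_{n-k,n}\,\{n(1-s)/k\}^{-\widehat\gamma^K_{n,k}},&1-k/n<s<1.\end{cases}\tag{5}$$
Define $\widetilde L,\widetilde T,\widetilde\mu$ by replacing $\mathbb Q$ with $\widetilde{\mathbb Q}$ in $L,T,\mu$. The kernel-type estimator of the index is
$$\widetilde Z^K_{n,k}=1-\int\frac{(1-t)\widetilde L(t)}{t\,\widetilde T(t)}\,dt.\tag{6}$$
These definitions apply when $0<\widehat\gamma^K_{n,k}<1$. By Lemma 1 below, this event has probability tending to one, and we work on it throughout.

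## 3 Main results

We make the following assumption on the kernel.

**Condition $(\mathscr K)$:** $K$ is differentiable on $(0,1)$, the functions $K(s)$ and $sK'(s)$ are bounded, and $\int K=1$.

Every kernel satisfying conditions CK1–CK5 of [20] satisfies $(\mathscr K)$. Positivity and monotonicity are not needed. We set $K(1)=0$, and integrals against $d(sK(s))$ include any resulting jump at $1$. Write
$$a_n=\frac{(k/n)\,\mathbb U(n/k)}{\sqrt k},\qquad\lambda_n=\sqrt k\,A(n/k).$$

### 3.1 Asymptotic result for the $\widetilde Z^K_{n,k}$ estimator

**Theorem 1.** *Let (3) hold with $\gamma\in(1/2,1)$, let $K$ satisfy $(\mathscr K)$, and let $k\to\infty$ with $k/n\to0$. On an extension of the probability space there are Brownian bridges $\mathbf B_n$ such that*
$$\frac{\widetilde Z^K_{n,k}-Z_F}{a_n}=\lambda_n\,\mathscr{AB}_K(\gamma,\rho)+\mathbb W_{1,n}+\mathbb W_{2,n}(K)+\mathbb W_{3,n}+o_{\mathbb P}(1+|\lambda_n|),\tag{7}$$
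*where*
$$\begin{aligned}
\mathscr{AB}_K(\gamma,\rho)&=\frac{v(1)}{(1-\gamma)(\gamma+\rho-1)}+\frac{v(1)}{(1-\gamma)^2}\int s^{-\rho}K(s)\,ds,\\
\mathbb W_{1,n}&=-\frac{\gamma\,v(1-k/n)}{1-\gamma}\sqrt{\frac nk}\;\mathbf B_n\Big(1-\frac kn\Big),\\
\mathbb W_{2,n}(K)&=-\frac{\gamma\,v(1-k/n)}{(1-\gamma)^2}\sqrt{\frac nk}\int_{(0,1]}\frac1s\,\mathbf B_n\Big(1-\frac{sk}n\Big)\,d(sK(s)),\\
\mathbb W_{3,n}&=-\frac{\int_0^{1-k/n}v(s)\mathbf B_n(s)\,d\mathbb Q(s)}{(k/n)^{1/2}\,\mathbb Q(1-k/n)}.
\end{aligned}$$

**Corollary 1.** *Under the assumptions of Theorem 1, if $\lambda_n\to\lambda\in\mathbb R$, then*
$$\frac{\widetilde Z^K_{n,k}-Z_F}{a_n}\overset d\to\mathcal N\big(\lambda\,\mathscr{AB}_K(\gamma,\rho),\ \mathscr{AC}_K\big),$$
*where*
$$\mathscr{AC}_K=\frac{v(1)^2\gamma^2}{(1-\gamma)^2(2\gamma-1)}+\frac{v(1)^2\gamma^2}{(1-\gamma)^4}\int K^2.$$

**Corollary 2.** *Under the assumptions of Corollary 1 with $K=\underline K$, the limit is*
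$$\mathcal N\left(\frac{\lambda\gamma\rho\,v(1)}{(1-\rho)(\gamma+\rho-1)(1-\gamma)^2},\ \frac{\gamma^4v(1)^2}{(1-\gamma)^4(2\gamma-1)}\right).$$

### 3.2 Bias-correction for the $\widetilde Z^K_{n,k}$ estimator

For $r<0$ put
$$H_r(s)=c_r\Big(s^{-r}-\frac1{1-r}\Big),\qquad c_r=\frac{(1-2r)(1-r)^2}{r^2}.$$
Direct integration gives
$$\int H_r=0,\qquad\int s^{-r}H_r(s)\,ds=1,\qquad\int H_r^2=c_r.\tag{8}$$
In the exponential regression model of Feuerverger and Hall (1999) [9] and Beirlant et al. (1999) [2], the least-squares estimators of $A(n/k)$ and $\gamma$ are
$$\widehat A(r)=\frac1k\sum_{i=1}^kH_r\Big(\frac i{k+1}\Big)Y_i,\qquad\widehat\gamma^{LS}(r)=\frac1k\sum_{i=1}^kY_i-\frac{\widehat A(r)}{1-r}.$$
Given estimators $\widehat\rho$ of $\rho$ and $\widehat v$ of $v(1)$, define
$$\widetilde Z^{K,\widehat\rho}_{n,k}=\widetilde Z^K_{n,k}-\frac kn\,X_{n-k,n}\,\widehat A(\widehat\rho)\,\frac{\widehat v}{v(1)}\,\mathscr{AB}_K\big(\widehat\gamma^{LS}(\widehat\rho),\widehat\rho\big).\tag{9}$$
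The estimator of [20] is the case $\widehat v=v(1)$. Since $v(1)$ is unknown, one may prefer
$$\widehat v=\int_0^{1-k/n}\frac{(1-t)\widetilde L(t)}{t\,\widetilde T(t)^2}\,dt.\tag{10}$$

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\widehat\rho\overset{\mathbb P}{\to}\rho<0$ and $\widehat v\overset{\mathbb P}{\to}v(1)$. The latter holds for (10). Then*
$$\frac{\widetilde Z^{K,\widehat\rho}_{n,k}-Z_F}{a_n}=S_n^*+o_{\mathbb P}(1+|\lambda_n|),\qquad S_n^*\overset d\to\mathcal N(0,\widetilde{\mathscr{AC}}_K),$$
*where, with $\mathscr{AB}_K=\mathscr{AB}_K(\gamma,\rho)$,*
$$\widetilde{\mathscr{AC}}_K=\mathscr{AC}_K+\gamma^2c_\rho\,\mathscr{AB}_K^2+\frac{2v(1)\gamma^2(1-2\rho)(1-\rho)}{\rho^2(1-\gamma)^2}\Big(1-(1-\rho)\int s^{-\rho}K(s)\,ds\Big)\mathscr{AB}_K.$$
*In particular, if $\lambda_n$ is bounded, the normalized error converges in distribution to $\mathcal N(0,\widetilde{\mathscr{AC}}_K)$.*

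**Corollary 3.** *Under the assumptions of Theorem 2, let $\lambda_n$ be bounded. For $K=\underline K$, and also for the least-squares kernel $K=K_\rho:=\underline K-H_\rho/(1-\rho)$,*
$$\frac{\widetilde Z^{K,\widehat\rho}_{n,k}-Z_F}{a_n}\overset d\to\mathcal N\left(0,\ \frac{\gamma^4(\gamma-\rho)^2v(1)^2}{(2\gamma-1)(\gamma+\rho-1)^2(1-\gamma)^4}\right).$$

This covers Corollaries 3 and 4 of [20], whose variances are written differently but are equal.

## 4 Remarks on the published statements

Theorems 1 and 2 of [20] are not correct exactly as printed. We list the changes and the reasons for them. The proofs in Section 5 do not depend on this section.

**The estimator.** For $t\le1-k/n$, the quantity $\widetilde T(t)/(1-t)$ is exactly formula (9) of [20]. For larger $t$ we integrate the Weissman quantile, formula (10) of [20]. Extending their formula (9) by an oriented integral would not work. If the mean of the $k$ largest observations exceeds $X_{n-k,n}/(1-\widehat\gamma^K_{n,k})$, that extension crosses zero, and the integrand in (6) has a nonintegrable pole. We also read the plus sign in their formula for the lower Tail-Value-at-Risk as a minus sign, as $L=\mu-T$ requires.

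**The sign of $\mathbb W_{1,n}$.** It is positive in [20]. By the covariances computed in Section 5, that sign gives the limiting variance $\mathscr{AC}_K-4\gamma v(1)^2/(1-\gamma)$. This contradicts Corollary 1, both here and in [20].

**The remainder in Theorem 1.** It is printed as $o_{\mathbb P}(1)$, with no condition on $\lambda_n$. For bounded $\lambda_n$ this is what (7) gives, but it cannot hold in general. Suppose that $\mathscr{AB}_K\ne0$ and that $n/k$ grows so slowly that $|\lambda_n|\to\infty$. Choose $\eta(t)\to0$ with $\eta(n/k)|\lambda_n|\to\infty$. Both $A$ and $(1+\eta)A$ satisfy (3). The printed statement would then make the same normalized error tight around two centerings whose difference diverges.

**The remainder in Theorem 2.** The normal limit is also printed with no condition on $\lambda_n$. Take $|\lambda_n|\to\infty$, $K=\underline K$, $\widehat v=v(1)$ and a constant $\widehat\rho=r<0$. By Theorem 1 and Lemma 1, the normalized error divided by $\lambda_n$ converges in probability to
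$$\frac{v(1)\gamma\rho}{(1-\rho)(1-\gamma)^2}\left\{\frac1{\gamma+\rho-1}-\frac{1-2r}{(1-r-\rho)(\gamma+r-1)}\right\}.$$
This is nonzero for all $r\ne\rho$ near $\rho$. Letting $r=r_n\to\rho$ slowly enough therefore gives a consistent $\widehat\rho$ for which the normalized error diverges.

**The variance in Theorem 2.** The factor $v(1)$ in the last term of $\widetilde{\mathscr{AC}}_K$ is missing in [20]. Without it, the three terms scale differently under a change of monetary unit. The assumption $\rho<0$ is implicit in [20], whose formulas divide by $\rho$.

## 5 Proofs

Put $q(s)=\mathbb Q(1-s)$ and
$$p=k/n,\quad u=q(p),\quad A_n=A(1/p),\quad\delta_n=k^{-1/2}+|A_n|,\quad b_n=pu\,\delta_n=a_n(1+|\lambda_n|).$$
The function $q$ is regularly varying at zero with index $-\gamma\in(-1,-1/2)$. Hence $pu\to0$ and $na_n^2=pu^2\to\infty$, so that
$$\delta_n\to0,\qquad b_n\to0,\qquad n^{-1/2}=o(a_n).\tag{11}$$
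Also, $T$ is continuous and positive on $[0,1)$, and $T(1-s)\ge sq(s)$, which has index $1-\gamma<1/2$. Thus $\int T^{-2}<\infty$. Since $L(t)\le t\mu$, it follows that $0<v(1)<\infty$.

We use three standard facts.

**(F1) Uniform form of (3)** (de Haan and Ferreira (2006) [7], Theorems 2.3.3, 2.3.9 and B.2.18). The function $|A|$ is regularly varying. Let $R_x(s)=s^\gamma q(xs)/q(x)$ and $h(s)=(s^{-\rho}-1)/\rho$, with $h(s)=-\log s$ if $\rho=0$. For every $\varepsilon>0$, as $x\downarrow0$, both $\log R_x(s)$ and $R_x(s)-1$ have the form
$$A(1/x)\{h(s)+o(1)s^{-\varepsilon}\},$$
uniformly in $0<s\le2$.

**(F2) Karamata's theorem** ([7], Appendix B.1). If $f$ is locally bounded and regularly varying at infinity with index $\alpha>-1$, then $\int_0^xf\sim xf(x)/(\alpha+1)$.

**(F3) Uniform order statistics** (Rényi (1953) [18]). Let $\xi_1<\dots<\xi_n$ be the ordered values of the uniform variables $1-F(X_j)$, so that $X_{n-i+1,n}=q(\xi_i)$. Write $\xi=\xi_{k+1}$ and $V_i=\xi_i/\xi$.

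- The vector $(V_1,\dots,V_k)$ is an ordered uniform sample of size $k$, independent of $(\xi_{k+1},\dots,\xi_n)$.
- The variables $E_i=i\log(V_{i+1}/V_i)$, $1\le i\le k$, are independent standard exponentials.
- Given $\xi$, the variables $\xi_{k+2},\dots,\xi_n$ form an ordered uniform sample on $(\xi,1)$.
- The variable $N_1:=\sqrt k(1-\xi/p)$ converges in distribution to $\mathcal N(0,1)$.

Let $\mathscr J_C$ be the class of differentiable functions $J$ on $(0,1)$ with $|J(s)|+|sJ'(s)|\le C$. With $s_i=i/(k+1)$, put
$$G(J)=k^{-1/2}\sum_{i=1}^kJ(s_i)(E_i-1).$$
The assumptions of Theorem 1 are in force in the next three lemmas.

**Lemma 1 (log-spacings).** *Uniformly in $J\in\mathscr J_C$,*
$$\frac1k\sum_{i=1}^kJ(s_i)Y_i=\gamma\int J+\frac{\gamma\,G(J)}{\sqrt k}+A_n\int s^{-\rho}J(s)\,ds+o_{\mathbb P}(\delta_n).$$

*Proof.* Put $r_i=\log R_\xi(V_i)$. Then $r_{k+1}=0$ and $Y_i=\gamma E_i+i(r_i-r_{i+1})$. Since $J$ varies by at most $C/i$ on $[s_i,s_{i+1})$, we have $k^{-1}\sum J(s_i)=\int J+O(k^{-1}\log k)$. The terms $\gamma E_i$ therefore give the first two terms of the expansion.

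Let $\varphi(s)=sJ(s)$, so that $|\varphi'|\le C$, and let $i(s)=\lceil(k+1)s\rceil$. Summation by parts gives
$$\frac1k\sum_{i=1}^kiJ(s_i)(r_i-r_{i+1})=\frac{k+1}k\int r_{i(s)}\,\varphi'(s)\,ds.$$
Integration by parts gives $\int h\varphi'=\int s^{-\rho}J(s)\,ds$. It thus suffices to show that $r_{i(\cdot)}/A_n\to h$ in $L^1(0,1)$, in probability.

By (F1), $A(1/\xi)/A_n\overset{\mathbb P}{\to}1$ and, uniformly in $s$,
$$r_{i(s)}/A(1/\xi)=h(V_{i(s)})+o_{\mathbb P}(1)V_{i(s)}^{-1/2}.$$
The last term is negligible because $\mathbb E\int V_{i(s)}^{-1/2}ds\le2$. For each $s$ we have $0\le h(V_{i(s)})\overset{\mathbb P}{\to}h(s)$, and $\mathbb E\int h(V_{i(s)})\,ds=\frac k{k+1}\int h$. Scheffé's lemma on the product space gives $\mathbb E\int|h(V_{i(s)})-h(s)|\,ds\to0$. ∎

Next, let $m(x)=(1-x)^{-1}\int_x^1q$ and
$$N_0=\frac1{\sqrt k\,u}\sum_{i=k+2}^n\{q(\xi_i)-m(\xi)\}.$$

**Lemma 2 (the mean).** *For fixed $J\in\mathscr J_C$, the vector $(N_0,N_1,G(J))$ converges in distribution to three independent centered normal variables with variances $1/(2\gamma-1)$, $1$ and $\int J^2$. Moreover, $\int_{1-p}^1|\widetilde{\mathbb Q}-\mathbb Q|=O_{\mathbb P}(b_n)$ and*
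$$\frac{\widetilde\mu-\mu}{a_n}=N_0+\frac{N_1}{1-\gamma}+\frac{\gamma\,G(K)}{(1-\gamma)^2}+\lambda_n\frac{\mathscr{AB}_K}{v(1)}+o_{\mathbb P}(1+|\lambda_n|).\tag{12}$$

*Proof.* Condition on $\xi=x_n$, where $x_n/p\to1$. Then $N_0$ is a sum of $n-k-1$ i.i.d. centered variables bounded by $q(x_n)/(\sqrt ku)\to0$. By (F2), applied after the substitution $z=1/s$,
$$\int_{x_n}^1q^2\sim\frac{pu^2}{2\gamma-1}\to\infty,$$
while $m(x_n)\le\mu$. So the conditional variance tends to $1/(2\gamma-1)$, and Lindeberg's theorem applies. The limit is the same for every such sequence $x_n$, and $\xi/p\overset{\mathbb P}{\to}1$. Hence $N_0$ is asymptotically normal and asymptotically independent of $N_1$. The variable $G(J)$ is independent of both by (F3), and Lindeberg's theorem applies to it because $J$ is bounded.

*Below the threshold*, we have the identity
$$\int_0^{1-p}\mathbb Q_n=\frac{q(\xi)}n+a_nN_0+\frac{1-p-1/n}{1-\xi}\int_\xi^1q.$$
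The first term is $O_{\mathbb P}(a_n/\sqrt k)$. The last fraction is $1+O_{\mathbb P}(\sqrt k/n)$, and $\sqrt k/n=a_n/u=o(a_n)$. Finally, $\int_\xi^pq=(p-\xi)u(1+o_{\mathbb P}(1))$ by monotonicity and regular variation. Therefore
$$\int_0^{1-p}(\widetilde{\mathbb Q}-\mathbb Q)=a_n\{N_0+N_1+o_{\mathbb P}(1)\}.\tag{13}$$

*Above the threshold*, write $\widehat\gamma=\widehat\gamma^K_{n,k}$. Lemma 1 gives $\widehat\gamma-\gamma=O_{\mathbb P}(\delta_n)$, and (F1) gives
$$X_{n-k,n}/u=(\xi/p)^{-\gamma}R_p(\xi/p)=1+\gamma N_1/\sqrt k+o_{\mathbb P}(\delta_n).$$
Fix $0<\varepsilon<1-\gamma$. Near $(1,\gamma)$, the second derivatives of $(x,g)\mapsto xs^{-g}$ are bounded by a multiple of the integrable function $s^{-\gamma-\varepsilon}$. Apply Taylor's formula to $\widetilde{\mathbb Q}(1-ps)/u=(X_{n-k,n}/u)s^{-\widehat\gamma}$, and (F1) to $q(ps)/u=s^{-\gamma}R_p(s)$. This yields
$$\frac{(\widetilde{\mathbb Q}-\mathbb Q)(1-ps)}u=s^{-\gamma}\Big\{\frac{\gamma N_1}{\sqrt k}+(\widehat\gamma-\gamma)\log\frac1s-A_nh(s)\Big\}+o_{\mathbb P}(\delta_n)\quad\text{in }L^1(0,1).$$
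The bound on $\int_{1-p}^1|\widetilde{\mathbb Q}-\mathbb Q|$ follows. Integrating, and using $pu=a_n\sqrt k$, we also get
$$\frac1{a_n}\int_{1-p}^1(\widetilde{\mathbb Q}-\mathbb Q)=\frac{\gamma N_1}{1-\gamma}+\frac{\sqrt k(\widehat\gamma-\gamma)}{(1-\gamma)^2}-\frac{\lambda_n}{(1-\gamma)(1-\gamma-\rho)}+o_{\mathbb P}(1+|\lambda_n|).$$
Insert Lemma 1 with $J=K$ and add (13) to obtain (12). ∎

**Lemma 3 (reduction to the mean).** $\ \widetilde Z^K_{n,k}-Z_F=v(1)(\widetilde\mu-\mu)+o_{\mathbb P}(b_n)$.

*Proof.* Put $D=\widetilde\mu-\mu$ and $\Delta(t)=\int_0^t|\widetilde{\mathbb Q}-\mathbb Q|$. Since $L\widetilde T-\widetilde LT=LD-\mu(\widetilde L-L)$, formulas (1), (2) and (6) give
$$\widetilde Z^K_{n,k}-Z_F-v(1)D=\int\frac{1-t}{t\,T\widetilde T}\Big\{\frac{LD\,(T-\widetilde T)}T-\mu(\widetilde L-L)\Big\}\,dt.$$
Both $\mathbb Q$ and $\widetilde{\mathbb Q}$ are nondecreasing, so $L(t)\le t\mu$ and $\widetilde T(t)\ge(1-t)\widetilde\mu$. The second inequality removes the random function from the denominator:
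$$\big|\widetilde Z^K_{n,k}-Z_F-v(1)D\big|\le\frac\mu{\widetilde\mu}\Big\{\Delta(1)^2\int T^{-2}+\int\frac{\Delta(t)}{t\,T(t)}\,dt\Big\}.\tag{14}$$

It remains to bound $\Delta$. For $t\le1-p$, compute the area between the two quantile curves along the other axis:
$$\Delta(t)=\int_0^\infty|F_n(x)\wedge t-F(x)\wedge t|\,dx.$$
The integrand vanishes for $x\ge\mathbb Q_n(t)\vee\mathbb Q(t)$, and almost surely where $F(x)=0$. For $y>0$ and $z\ge0$, concavity of $y\mapsto y\wedge t$ gives
$$|z\wedge t-y\wedge t|\le|z-y|\,\frac{y\wedge t}y\le|z-y|\sqrt{t/y}.$$
Put $M(x)=\int_0^x|F_n-F|/\sqrt F$, with $0/0=0$. Since $\operatorname{Var}F_n=F(1-F)/n$, we obtain
$$\Delta(t)\le\sqrt t\;M\big(\mathbb Q_n(t)\vee\mathbb Q(t)\big),\qquad\mathbb EM(x)\le n^{-1/2}\int_0^x\sqrt{1-F}.$$
By (F2), $\mathbb EM(2u)=O(n^{-1/2}u\sqrt p)=O(a_n)$. Fix $c\in(1/2,1)$. With probability tending to one, $\mathbb Q_n(1-p)\le2u$ and $\mathbb Q_n(c)\le\mathbb Q(c)+1$. Markov's inequality now gives
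$$\sup_{0<t\le1-p}\frac{\Delta(t)}{\sqrt t}=O_{\mathbb P}(a_n),\qquad\sup_{0<t\le c}\frac{\Delta(t)}{\sqrt t}=O_{\mathbb P}(n^{-1/2}).\tag{15}$$

The first bound and Lemma 2 show that $\Delta(1)=O_{\mathbb P}(b_n)$. Hence $\widetilde\mu\overset{\mathbb P}{\to}\mu$ and $\Delta(1)^2=o_{\mathbb P}(b_n)$. The second bound and (11) show that
$$\frac1{b_n}\int\frac{\Delta(t)}{t\,T(t)}\,dt\le o_{\mathbb P}(1)+\frac{2\Delta(1)}{b_n}\int_c^1\frac{dt}{T(t)}.$$
Let $n\to\infty$ and then $c\uparrow1$. The right-hand side of (14) is $o_{\mathbb P}(b_n)$. ∎

**Proof of Theorem 1.** Lemmas 2 and 3 give
$$\frac{\widetilde Z^K_{n,k}-Z_F}{a_n}=\lambda_n\mathscr{AB}_K+S_n+o_{\mathbb P}(1+|\lambda_n|),\tag{16}$$
where
$$S_n=v(1)\Big\{N_0+\frac{N_1}{1-\gamma}+\frac{\gamma\,G(K)}{(1-\gamma)^2}\Big\}\overset d\to\mathcal N(0,\mathscr{AC}_K).\tag{17}$$
Here we used $\frac1{2\gamma-1}+\frac1{(1-\gamma)^2}=\frac{\gamma^2}{(1-\gamma)^2(2\gamma-1)}$.

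It remains to express $S_n$ through a Brownian bridge. This step is needed only for the form of (7). Let $W_n$ be the sum of the three terms $\mathbb W_{j,n}$, computed from an arbitrary bridge $\mathbf B$. It is centered normal, and we show that its variance $\sigma_n^2$ tends to $\mathscr{AC}_K$.

The measure $d(sK(s))$ has total mass zero on $(0,1]$. For $t\le1-p$, the covariance of $\mathbf B(1-ps)/s$ and $\mathbf B(t)$ is $pt$, which does not depend on $s$. So $\mathbb W_{2,n}$ is uncorrelated with the other two terms. The process $\mathbf B(1-ps)/(s\sqrt p)$ has covariance
$$\frac1{s\vee s'}-p=1-p+\int1_{\{s\le x\}}1_{\{s'\le x\}}\frac{dx}{x^2}.$$
Its double integral against $d(sK(s))$ is $\int K^2$. Hence $\operatorname{Var}\mathbb W_{2,n}\to v(1)^2\gamma^2(1-\gamma)^{-4}\int K^2$.

Clearly $\operatorname{Var}\mathbb W_{1,n}\to v(1)^2\gamma^2/(1-\gamma)^2$. In $\mathbb W_{3,n}$ substitute $s=F(x)$, and put $g(y)=\int_0^yv(F(x))F(x)\,dx$, so that $g(y)\sim v(1)y$. Using (F2), we find
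$$\operatorname{Var}\mathbb W_{3,n}=\frac2{pu^2}\int_0^ug(y)\,v(F(y))(1-F(y))\,dy\to\frac{2\gamma\,v(1)^2}{2\gamma-1},$$
$$\operatorname{Cov}(\mathbb W_{1,n},\mathbb W_{3,n})=\frac{\gamma\,v(1-p)}{1-\gamma}\,\frac{g(u)}u\to\frac{\gamma\,v(1)^2}{1-\gamma}.$$
Since $\frac{\gamma^2}{(1-\gamma)^2}+\frac{2\gamma}{1-\gamma}+\frac{2\gamma}{2\gamma-1}=\frac1{(1-\gamma)^2}+\frac1{2\gamma-1}$, we have $\sigma_n^2\to\mathscr{AC}_K$.

For large $n$ the cdf $\Psi_n$ of $S_n$ is continuous, because $G(K)$ has a density and is independent of $(N_0,N_1)$. Let $\Phi$ be the standard normal cdf and put $S_n'=\sigma_n\Phi^{-1}(\Psi_n(S_n))$. Then $S_n'$ has exactly the law of $W_n$. By (17), $\sigma_n\Phi^{-1}\circ\Psi_n$ tends to the identity locally uniformly, so $S_n'-S_n=o_{\mathbb P}(1)$. Given the sample, draw $\mathbf B_n$ from the conditional law of $\mathbf B$ given that $W_n$ takes the value $S_n'$. Then $\mathbf B_n$ is a Brownian bridge whose three terms sum to $S_n'$, and (16) becomes (7). ∎

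**Proof of Corollaries 1 and 2.** Corollary 1 follows from (16) and (17). For Corollary 2, use $\int\underline K^2=1$ and $\int s^{-\rho}ds=1/(1-\rho)$. ∎

**Proof of Theorem 2.** For $r$ in a compact neighbourhood of $\rho$ in $(-\infty,0)$, there is one constant $C$ with $H_r\in\mathscr J_C$ and $|\partial_rH_r|\le C$. In particular $\mathbb E\,G(\partial_rH_r)^2\le C^2$. For small $\eta>0$ it follows that
$$\mathbb E\sup_{|r-\rho|\le\eta}|G(H_r)-G(H_\rho)|\le\int_{\rho-\eta}^{\rho+\eta}\mathbb E|G(\partial_rH_r)|\,dr\le2C\eta.$$
Thus $G(H_{\widehat\rho})=G(H_\rho)+o_{\mathbb P}(1)$. The uniformity in Lemma 1, together with (8), now gives
$$\sqrt k\,\widehat A(\widehat\rho)=\lambda_n+\gamma\,G(H_\rho)+o_{\mathbb P}(1+|\lambda_n|).$$
Hence $\widehat A(\widehat\rho)\overset{\mathbb P}{\to}0$ and $\widehat\gamma^{LS}(\widehat\rho)\overset{\mathbb P}{\to}\gamma$. Also $X_{n-k,n}/u\overset{\mathbb P}{\to}1$, and $\mathscr{AB}_K$ is continuous at $(\gamma,\rho)$. The term subtracted in (9), divided by $a_n$, is therefore
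$$\mathscr{AB}_K\{\lambda_n+\gamma\,G(H_\rho)\}+o_{\mathbb P}(1+|\lambda_n|).$$
Subtracting it from (16) gives the stated expansion, with
$$S_n^*=v(1)\Big\{N_0+\frac{N_1}{1-\gamma}\Big\}+\gamma\,G(J_K),\qquad J_K=\frac{v(1)K}{(1-\gamma)^2}-\mathscr{AB}_K\,H_\rho.$$
By Lemma 2, $S_n^*$ is asymptotically centered normal with variance
$$\frac{v(1)^2\gamma^2}{(1-\gamma)^2(2\gamma-1)}+\gamma^2\int J_K^2.$$
Expand the square, using $\int H_\rho^2=c_\rho$ and $\int KH_\rho=c_\rho\{\int s^{-\rho}K(s)\,ds-1/(1-\rho)\}$. The result is $\widetilde{\mathscr{AC}}_K$.

Finally, consider (10). For $t\le1-p$ we have $T(t)\ge pu$, so $|\widetilde T/T-1|\le\Delta(1)/(pu)=O_{\mathbb P}(\delta_n)$. By (15), $|\widetilde L-L|/t\le O_{\mathbb P}(a_n)/\sqrt t$ uniformly on the same range. Since $t^{-1/2}T^{-2}$ is integrable, $\widehat v\overset{\mathbb P}{\to}v(1)$. ∎

**Proof of Corollary 3.** For $K=\underline K$ the last term of $\widetilde{\mathscr{AC}}_K$ vanishes, and
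$$\widetilde{\mathscr{AC}}_{\underline K}=\frac{\gamma^4v(1)^2}{(1-\gamma)^4}\Big\{\frac1{2\gamma-1}+\frac{1-2\rho}{(\gamma+\rho-1)^2}\Big\}.$$
This is the stated variance, because $(\gamma+\rho-1)^2+(1-2\rho)(2\gamma-1)=(\gamma-\rho)^2$. By (8), adding $\theta H_\rho$ to $K$ adds $\theta v(1)/(1-\gamma)^2$ to $\mathscr{AB}_K$, which leaves $J_K$ unchanged. So $K_\rho$, which satisfies $(\mathscr K)$, gives the same limit. ∎

## 6 Conclusion

Under the second-order condition with $1/2<\gamma<1$, the kernel-type estimator of the Zenga index fluctuates like $v(1)$ times the corresponding estimator of the mean. Its expansion follows from inequality (14), standard regular variation and Lindeberg's theorem. For $\rho<0$, the bias correction changes only the weights given to the log-spacings, so the same argument gives its normal limit when $\sqrt kA(n/k)$ is bounded.
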